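# Multi-task Learning with Noisy Images and No Validation Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-corrected regression on high-dimensional images usually takes the noise covariance as known or estimates it from replicates. We show that a multi-task study can dispense with both. We consider $M$ independent linear regressions on $p$ features, with different coefficient vectors supported on $k$ common features. The measurement errors share one unknown, unstructured covariance, while the covariance of the true images varies across tasks. In the Gaussian model with $p>k(k+3)/2$, the coefficients are generically identified if and only if $M\ge k+1$. For sub-Gaussian data and bounded coefficients we give two polynomial-time estimators. Both require restricted eigenvalue conditions on the covariance differences, and a sample size $n$ that grows with the number of varying entries per column. When the coefficient matrix has small leverage scores, the first estimator has squared error of order $k(M+\log p)/n$. The second allows arbitrary leverage under a stronger eigenvalue condition. For Gaussian data with $k\le p^{1-c}$ we prove matching lower bounds: the first rate is minimax even with noise-free images when $M/k$ is large, and the second estimator is locally minimax when $M$ is bounded.

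## 1. Introduction

Imaging studies often yield several related datasets, such as cohorts or experimental tasks recorded on one scanner. Ma and Kundu (2021) proposed to fit the corresponding scalar-on-image regressions jointly, using grouped penalties on wavelet coefficients and a correction for image noise. Their guarantees require the noise covariance $\Sigma_u$ to be known, or to be estimated from a validation sample larger than the sample in each task. They recommend the method mainly for studies that have such data.

This requirement is shared by much of the field. A single Gaussian errors-in-variables regression is not identified (Reiersøl, 1950; Ben-Moshe, 2021). The high-dimensional corrections of Loh and Wainwright (2012), Belloni et al. (2017) and Datta and Zou (2017) therefore take $\Sigma_u$, or a consistent estimate of it, as an input. The selector of Rosenbaum and Tsybakov (2010) avoids this, but its error bound is small only when the noise is small. Recent work on data fusion imports replicates from an external study (Zhao et al., 2026).

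Another line of work obtains identification from changes in the covariance of the regressors (Lewbel, 2012; Meijer et al., 2015). The result closest to ours is the causal Dantzig of Rothenhäusler et al. (2019), which handles measurement error by subtracting the moment equations of two environments. The subtraction removes the bias because the coefficient vector is the same in both. In multi-task learning the coefficients differ, and each task has its own unknown bias.

In this article we show that joint sparsity can replace equality of the coefficients. Any $k+1$ vectors supported on $k$ common features are linearly dependent, and their attenuation biases satisfy the same linear relation. The relation is unknown. When the image covariances differ enough across tasks, it can be learned together with the coefficients by convex programming.

We make three contributions. First, we find the threshold for generic identification in the Gaussian model, which is $(p-k)(M-k)=k(k+1)/2$ (Theorem 2.1). Second, we show that neither the noise nor ignorance of its covariance need affect the rate. For independent sub-Gaussian tasks with small leverage scores, under restricted eigenvalue and sample size conditions, we attain squared error $k(M+\log p)/n$ (Theorem 3.1). This is the group lasso rate for clean covariates (Lounici et al., 2011). Under their different assumptions, the group lasso bound of Ma and Kundu is of order at least $kM^3\log p/n$ with $\Sigma_u$ known. Third, under a stronger eigenvalue condition, we bound the error for each task by how well its coefficients can be reproduced from those of the other tasks (Theorem 3.2). This bound is locally minimax for Gaussian data when $M$ is bounded and $k\le p^{1-c}$ (Theorem 3.3). To our knowledge, no earlier method is consistent for distinct coefficient vectors with Gaussian covariates, an unstructured unknown $\Sigma_u$ and no auxiliary measurements.

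Several of our devices have precedents. Removing a factor structure by combining equations is familiar in panel data (Holtz-Eakin et al., 1988). Linearizing a bilinear system by a change of variables is used in blind calibration (Bilen et al., 2014; Ling and Strohmer, 2018). Our moment identity resembles the low-rank plus compressed sparse model of Mardani et al. (2013), and penalizing only outside a current support follows Wang and Yin (2010).

Section 2 treats identification, Section 3 develops the estimators and their theory, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Identification without Validation Data

After an orthonormal wavelet transform, the discretized scalar-on-image model for subject $i$ in task $m=1,\dots,M$ is
$$
y_{mi}=x_{mi}^T\eta_m+\epsilon_{mi},\qquad z_{mi}=x_{mi}+u_{mi}\in\mathbb R^p, \tag{1}
$$
where $M\ge2$ and only $(z_{mi},y_{mi})$ is observed. The variables $x_{mi},u_{mi},\epsilon_{mi}$ are centered, mutually independent over all $(m,i)$, and identically distributed within each task. Their covariances are $A_m$, $\Sigma_u$ and $\sigma_m^2$, all unknown.

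A vector or matrix is *$s$-sparse* if it has at most $s$ nonzero rows. We assume that $H=(\eta_1,\dots,\eta_M)$ is $k$-sparse, with its nonzero rows in a set $S$ of size $k\ge1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{2,1}$ for the sum of the row norms, and $X_T$ for $X$ with the rows outside $T$ set to zero. The *leverage* $h_m$ of task $m$ is the $m$th diagonal entry of the projector onto the row space of $H$. Thus $\sum_m h_m\le k$, and $h_m<1$ exactly when $\eta_m$ lies in the span of the other columns.

The observable second moments are $\Sigma_m=A_m+\Sigma_u$, $\gamma_m=A_m\eta_m$ and $\mathrm{Var}(y_{mi})$. For the next theorem, let all variables be Gaussian with positive definite covariances. Call $H'$ *compatible* if it is $k$-sparse, with any support, and produces the same law of the data for some positive definite covariances.

**Theorem 2.1** (identification threshold). *Fix $S$ and put $\nu=(p-k)(M-k)_+-k(k+1)/2$.*

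*(a) Suppose every $k$ columns of $H$ are linearly independent. For Lebesgue almost every $(A_1,\dots,A_M)$ and all $\Sigma_u,\sigma_m^2$, the only compatible matrix is $H$ if $\nu>0$, and there are finitely many compatible matrices if $\nu=0$.*

*(b) If $\nu<0$, then for almost every $(H,A_1,\dots,A_M)$ and all $\Sigma_u,\sigma_m^2$, there is a continuum of compatible matrices.*

*(c) If $h_l=1$, then $\eta_l$ is not identified, whatever the covariances.*

**Corollary 2.1.** *If $p>k(k+3)/2$, then $H$ is generically identified if and only if $M\ge k+1$.*

**Remark 2.1:** The inactive features do the work of instruments, since $\nu<0$ whenever $p=k$. Some heterogeneity is also necessary. If every $A_m$ equals $A$, then $(bA,\,H/b,\,\Sigma_u+(1-b)A)$ gives the same law for all $b$ near one, after adjusting the $\sigma_m^2$.

## 3. Multi-task learning without Validation Data

Let $\bar A=M^{-1}\sum_mA_m$ and $D_m=A_m-\bar A$. The differences $D_m$ are observable, because $\Sigma_u$ cancels from $\Sigma_m-M^{-1}\sum_l\Sigma_l$. For $\Theta=(\theta_1,\dots,\theta_M)$ write $D[\Theta]=(D_1\theta_1,\dots,D_M\theta_M)$. With $\Gamma=(\gamma_1,\dots,\gamma_M)$,
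$$
\Gamma=\bar AH+D[H]. \tag{2}
$$
The unobservable matrix $\bar A$ disappears when (2) is multiplied by a vector $a$ with $Ha=0$. Putting $\theta_m=a_m\eta_m$ then gives
$$
D[\Theta]\mathbf 1=\Gamma a,\qquad \Theta\mathbf 1=0. \tag{3}
$$
This system is linear in $(\Theta,a)$, and the normalization $a_l=1$ makes $\theta_l=\eta_l$. The causal Dantzig corresponds to the known choice $a=(1,-1)^T$.

Suppose each task has $2n$ subjects, split into equal halves. From the first half, compute the sample version of $D_m$ and set to zero its entries of magnitude at most $C_1\sqrt{\log(pM)/n}$. Call the result $\hat D_m$. From the second half, compute the sample moments $\hat\Sigma_m$ and $\hat\Gamma=(\hat\gamma_1,\dots,\hat\gamma_M)$, and put $\tilde D_m=\hat\Sigma_m-M^{-1}\sum_l\hat\Sigma_l$. For an integer $s$, we measure residuals in the seminorms
$$
N_1(F)=\max_{[V,Y]}\langle V+\hat D[Y],F\rangle,\qquad
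N_2(f)=\max_{[v,\Theta]:\,\Theta\mathbf 1=0}\langle v+\hat D[\Theta]\mathbf 1,f\rangle .
$$
The maxima run over $s$-sparse matrices $[V,Y]\in\mathbb R^{p\times2M}$ and $[v,\Theta]\in\mathbb R^{p\times(1+M)}$ of norm at most one. Set $\lambda=\sqrt{s(M+\log p)/n}$.

*Pooled estimator:* Given a leverage bound $h\le1$, let
$$
\mathcal P=\{\Pi\in\mathbb R^{M\times M}:\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le k,\ \max_m\Pi_{mm}\le h\}.
$$
Start from $G=0$ and solve
$$
\min_{\Pi\in\mathcal P,\;E\in\mathbb R^{p\times M}}\ N_1\big((\tilde D[G]-\hat\Gamma)(I-\Pi)+\tilde D[E]\big)+s^{-1/2}\|E\|_{2,1}. \tag{4}
$$
Replace $G$ by $G+E$ with all but its $k$ largest rows set to zero. The estimator $\hat H$ is the value of $G$ after $\lceil\log_2n\rceil$ rounds.

*Targeted estimator:* Start from $T=\emptyset$. For each task $l$ solve
$$
\min_{\Theta\mathbf 1=0,\;a_l=1}\ N_2\big(\tilde D[\Theta]\mathbf 1-\hat\Gamma a\big)+\lambda\|a\|+s^{-1/2}\|\Theta_{T^c}\|_{2,1}. \tag{5}
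$$
Let $J_l$ be the attained value and $\check\eta_l$ the $l$th column of the solution $\Theta$. Replace $T$ by the indices of the $k$ largest rows of $(\check\eta_1/J_1,\dots,\check\eta_M/J_M)$. Report the $\check\eta_l$ of round $\lceil\log_2n\rceil+1$.

### 3.1. Theoretical properties under unknown noise covariance

We use the following conditions, with $K\ge1$ and $d\ge1$.

*(C1)* Each $(z_{mi},y_{mi})$ has sub-Gaussian norm at most $K$, and $\|\eta_m\|\le K$.

*(C2)* For each $j$, there are at most $d$ indices $i$ for which $(A_m)_{ij}$ varies with $m$.

Condition (C2) always holds with $d=p$, and it imposes no structure on $\bar A$ or $\Sigma_u$. We take $C_1$ to be a large constant depending on $K$. The next two definitions quantify heterogeneity.

**Definition 3.1** (lower-RE conditions). The *marginal* condition of order $s$ holds with curvature $\alpha>0$ if, for every $m$ and every $s$-sparse $[v,\theta]\in\mathbb R^{p\times2}$,
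$$
\langle v+D_m\theta,\ \bar Av+D_m\theta\rangle\ge\alpha(\|v\|^2+\|\theta\|^2).
$$
The *joint* condition of order $s$ holds if, for every $s$-sparse $[v,\Theta]$ with $\Theta\mathbf 1=0$,
$$
\langle v+D[\Theta]\mathbf 1,\ \bar Av+D[\Theta]\mathbf 1\rangle\ge\alpha(\|v\|^2+\|\Theta\|^2).
$$

**Definition 3.2** (upper-RE condition). This holds at order $s$ with constant $\varphi$ if $\|D[\Theta]\mathbf 1\|\le\varphi\|\Theta\|$ for every $s$-sparse $\Theta$.

For $\theta=0$, Definition 3.1 is the usual sparse eigenvalue condition on the true images. In general it also asks that the covariance changes cannot be imitated by a sparse change of coefficients. Neither definition involves $H$ or $\Sigma_u$. Both hold when small independent perturbations are added to the covariances between neighboring features.

**Lemma 3.1** (random heterogeneity). *Fix a simple $d$-regular graph on the features and a symmetric $A^0$ with eigenvalues in $[1/K,K]$. Let $A_m=A^0+\rho d^{-1/2}W_m$ with $0<\rho\le1/(8K)$. Here the $W_m$ are independent symmetric matrices with independent $N(0,1)$ entries on the edges and zeros elsewhere. There is $C=C(K)$ such that, if $d\ge Cs\log(pM)$, the following hold with probability at least $1-1/p$.*

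*(a) The eigenvalues of each $A_m$ lie in $[1/(2K),2K]$, and (C2) holds.*

*(b) At order $s$, the marginal lower-RE condition holds with $\alpha=\rho^2/8$, and the upper-RE condition holds with $\varphi^2=C(1+sM/d)$.*

*(c) If also $d\ge CsM$, the joint lower-RE condition of order $s$ holds with the same $\alpha$.*

We can now state the main result.

**Theorem 3.1** (statistical error of the pooled estimator). *There are positive constants $C_0,C,c$ depending only on $(K,\alpha)$, with $C_0$ an integer, for which the following holds. Let $s=C_0k$. Assume (C1), (C2), the marginal lower-RE and upper-RE conditions of order $s$, and*
$$
\varphi^2h\le c,\qquad n\ge Ckd\log(pM).
$$
*Then with probability at least $1-1/p$,*
$$
\|\hat H-H\|^2\le C\,\frac{k(M+\log p)}{n}+C\min_{\Pi\in\mathcal P}\|H-H\Pi\|^2 .
$$
*The last term is zero if $\max_mh_m\le h$.*

**Remark 3.1:** No lower bound is needed on the nonzero coefficients or singular values of $H$. If the active parts of the $\eta_m$ are i.i.d. Gaussian, with any mean and covariance, the leverages are $O((k+\log M)/M)$ with high probability. Indeed, the row space of $H$ then lies in that of a $(k+1)\times M$ matrix with i.i.d. isotropic sub-Gaussian columns. For $h$ of this order and the covariances of Lemma 3.1 with fixed $\rho$, the theorem applies under (C1) once
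$$
M\gtrsim k,\qquad d\gtrsim k\{k+\log(pM)\},\qquad n\gtrsim kd\log(pM).
$$
Thus $p$ may grow exponentially in a power of $n$.

For general $M$ and $H$, the difficulty of task $l$ is described by
$$
r_l(\lambda)^2=\min_{a\in\mathbb R^M:\,a_l=1}\big\{\|Ha\|^2+\lambda^2\|a\|^2\big\}\ \le\ \frac{\lambda^2}{1-h_l}. \tag{6}
$$
The inequality follows by taking $a$ proportional to the projection of the basis vector $e_l$ onto the kernel of $H$.

**Theorem 3.2** (statistical error of the targeted estimator). *There are constants $C_0,C$ depending only on $(K,\alpha,\varphi)$, with $C_0$ an integer, for which the following holds. Let $s=C_0kM$. Assume (C1), (C2), the joint lower-RE and upper-RE conditions of order $s$, and $n\ge CkM^2d\log(pM)$. Then with probability at least $1-1/p$, simultaneously for all $l$,*
$$
\|\check\eta_l-\eta_l\|^2\le C\,r_l(\lambda)^2\le CC_0\,\frac{kM(M+\log p)}{n(1-h_l)} .
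$$

**Remark 3.2:** Under these conditions the rate $n^{-1/2}$ is reached at the threshold $M=k+1$, because columns in general position have $h_l<1$. Fewer tasks suffice when $H$ has low rank. For example, three cohorts with $\eta_1-2\eta_2+\eta_3=0$ have $h_l\le5/6$ for every $k$, and the estimator need not know this relation.

**Theorem 3.3** (lower bounds). *Let model (1) be Gaussian, with the $\sigma_m^2$ and all eigenvalues of the $A_m$ and $\Sigma_u$ in $[1/K,K]$. Assume $p\ge4k$ and $\lambda_0^2:=k\log(p/k)/n\le1$. There is $c=c(K)>0$ such that the following hold.*

*(a) Suppose $16k/M\le h\le1$ and $n\ge k^2$. For every estimator, even one that observes the $x_{mi}$, there is a $k$-sparse $H$ with $\max_m\|\eta_m\|\le2$ and $\max_mh_m\le h$ at which the squared error is at least $ck\{M+\log(p/k)\}/n$ with probability at least $c$.*

*(b) Fix any $k$-sparse $H$ with $\max_m\|\eta_m\|\le K$, a task $l$, and $\xi\in(0,1]$. Let $\mathcal N$ be the set of Gaussian models that have the same $\Sigma_1,\dots,\Sigma_M$, have a $2k$-sparse $H'$ agreeing with $H$ outside column $l$, and satisfy*
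$$
\|\Sigma_u'-\Sigma_u\|_{op}\le\xi,\qquad \max_m|\sigma_m'^2-\sigma_m^2|\le\xi,\qquad\|\eta_l'-\eta_l\|\le\xi r_l(\lambda_0).
$$
*For every estimator of $\eta_l'$, there is a model in $\mathcal N$ at which the error is at least $c\xi r_l(\lambda_0)$ with probability at least $c$.*

**Remark 3.3:** Suppose $k\le p^{1-c'}$ for a fixed $c'>0$. Part (a) then matches Theorem 3.1, so clean images would improve the error by at most a constant factor. For part (b), suppose the conditions of Theorem 3.2 hold at the center of $\mathcal N$, with $2k$ in place of $k$ and with the constants chosen for curvature $\alpha/2$ and a suitably enlarged $K$. Every model in $\mathcal N$ has the same $D_m$ and an $\bar A$ within $\xi$ of the original, so the conditions hold throughout $\mathcal N$ for small $\xi$. Also, $r_l$ changes by at most $\|\eta_l'-\eta_l\|$. For bounded $M$ we have $\lambda\asymp\lambda_0$, and hence $r_l(\lambda_0)$ is the local minimax rate at every such $H$, including those where $\eta_l$ is not identified.

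### 3.2. Computational Algorithms

The value $N_1(F)$ is the Frobenius norm of the $s$ largest rows of $[F,\hat D[F]]$. Likewise, $N_2(f)$ is that of the $s$ largest rows of $[f,\ \hat D[f\mathbf 1^T](I-\mathbf 1\mathbf 1^T/M)]$. Both functions and their subgradients are computed by sorting. Problems (4) and (5) are therefore convex programs of polynomial size. The proofs use only the attained objective values, so solving them to additive accuracy $\lambda$ changes only the constants. The pooled estimator solves $O(\log n)$ programs and the targeted estimator solves $O(M\log n)$.

## 4. Discussion

Tasks that share a noise covariance and a sparse support can calibrate one another when their image covariances differ. In high dimensions, $k+1$ tasks generically give identification. Under the conditions of Remark 3.1, a constant multiple of $k$ tasks gives the rate for noise-free images.

The results have several limits. The noise covariance must be the same in every task. The error bounds assume independent tasks, so they do not cover repeated visits by the same subjects, as in the application of Ma and Kundu. The estimators take $k$, $s$, the threshold constant $C_1$ and, for (4), the bound $h$ as inputs. When $M$ grows and some leverages are large, our upper and lower bounds differ by a polynomial factor in $M$. We have not studied numerical performance.

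## Supplementary Materials

The constants $c,C$ may change from line to line. In S.2–S.4 they do not depend on $C_0$, except in the sample size conditions and in the final rate of Theorem 3.1.

### S.1. Proof of Theorem 2.1

For a second parameter value write $\Psi=\Sigma_u'-\Sigma_u$ and $\delta_m=\eta_m'-\eta_m$. Equality of the moments $\Sigma_m$ and $\gamma_m$ means that $A_m'=A_m-\Psi$ and
$$
A_m\delta_m=\Psi\eta_m',\quad\text{equivalently}\quad A_m'\delta_m=\Psi\eta_m,\qquad m=1,\dots,M. \tag{7}
$$
Conversely, every sufficiently small solution of (7) with $\Psi$ symmetric gives the same Gaussian law, once $\sigma_m'^2$ is chosen to preserve $\mathrm{Var}(y_{mi})$.

*Part (a).* Let $H'\ne H$ be compatible and supported on $S'$, with $|S'|=k$. Put $I=\{m:\delta_m=0\}$ and $t=|I|$. By (7), $\Psi\eta_m=0$ for $m\in I$. If $t\ge k$, then $\Psi H=0$, and (7) forces $H'=H$. Hence $t<k$, and the $\eta_m$ with $m\in I$ are $t$ independent vectors supported on $S'$.

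Fix $(S',I)$, and let $N=Mp(p+1)/2$ be the dimension of the space of $A=(A_1,\dots,A_M)$. Consider the semialgebraic set of triples $(A,H',\Psi_{\cdot S'})$ that satisfy the first form of (7) with this $I$. We count its dimension.

- The matrix $H'$ has $k(M-t)$ free entries.
- The block $\Psi_{\cdot S'}$ is symmetric on $S'\times S'$ and annihilates a fixed $t$-dimensional space. It has $(k-t)(k-t+1)/2+(p-k)(k-t)$ free parameters.
- Given these, each $m\notin I$ imposes $p$ independent linear equations on $A_m$, because $\delta_m\ne0$.

The dimension is therefore at most
$$
N+\tfrac12(k-t)(k-t+1)-(p-k)(M-k)\le N-\nu .
$$
If $\nu>0$, the projection of this set onto $A$ is a null set. If $\nu=0$, its fibre over almost every $A$ is finite. A union over the finitely many $(S',I)$ proves (a).

*Part (c).* Choose $v$ supported on $S$ with $v^T\eta_l=1$ and $v^T\eta_m=0$ for $m\ne l$. Choose $\delta$ supported on $S$ such that $g=A_l\delta$ satisfies $g_S=v$. For small $t$, put
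$$
\eta_l'=\eta_l+t\delta,\qquad \Psi=\frac{t\,gg^T}{1+tv^T\delta},
$$
and leave the other columns unchanged. Then $\Psi\eta_l'=tg$ and $\Psi\eta_m=0$ for $m\ne l$, so (7) holds.

*Part (b).* If $M\le k$, almost every $H$ has independent columns and (c) applies. Let $M>k$, take $H'$ supported on $S$, and set $\Psi_{S^cS^c}=0$. The map
$$
(H',\Psi)\mapsto(A_m\delta_m-\Psi\eta_m')_{m\le M}
$$
goes from dimension $pM-\nu$ to dimension $pM$. Its Jacobian is a linear function of $(H',A_1-\Psi,\dots,A_M-\Psi)$. For almost every $(H,A)$, the Jacobian at $(H,0)$ has the largest rank that this function attains, so the rank is locally constant. By the constant rank theorem, the solutions of (7) near $(H,0)$ form a manifold of dimension at least $-\nu\ge1$. For almost every $H$, nearby $H'$ have rank $k$, so $H'$ determines $\Psi$ through (7). The manifold thus contains a continuum of different $H'$. ∎

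### S.2. Auxiliary results

Put $\tilde A=M^{-1}\sum_m\hat\Sigma_m-\Sigma_u$, and let $\Xi$ have columns $\Xi_m=(\hat\Sigma_m-\Sigma_u)\eta_m-\hat\gamma_m$. These columns are independent and centered. The sample version of (2) is the exact identity
$$
\hat\Gamma=\tilde AH+\tilde D[H]-\Xi. \tag{8}
$$
Let $q=s(d+1)$ and $\tau=C\sqrt{sd\log(pM)/n}$, with $C=C(K)$ large.

**Lemma S.1** (deviation bounds). *Assume (C1), (C2) and $\tau\le1$. There is a matrix $\Xi'$, depending only on the second half of the data, such that for every fixed $q$-sparse $U\in\mathbb R^{p\times M}$ and $t>0$,*
$$
P\big\{\langle U,\Xi'\rangle>C\|U\|\sqrt{(M+t)/n}\big\}\le e^{-t}. \tag{9}
$$
*With probability at least $1-1/(2p)$, we have $\Xi=\Xi'$ and, for all $m$, all $s$-sparse $\theta$ and all $q$-sparse $x$:*

*(i) $\hat D_m$ vanishes wherever $D_m$ does, and $\|(\hat D_m-D_m)\theta\|\le\tau\|\theta\|$;*

*(ii) $|x^T(\tilde D_m-D_m)\theta|+|x^T(\tilde A-\bar A)\theta|\le\tau\|x\|\|\theta\|$.*

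*Proof.* For fixed unit vectors $x,x'$, the variables $x^T(\hat\Sigma_m-\Sigma_m)x'$ and $x^T\Xi_m$ are averages of $n$ independent centered sub-exponential variables. By Bernstein's inequality, each exceeds $t\le1$ in absolute value with probability at most $2e^{-cnt^2}$. The same holds for the first half.

A union bound shows that, with probability at least $1-1/(4p)$, every entry of every first-half estimate of $D_m$ has error at most $t_0=C_1\sqrt{\log(pM)/n}$. Thresholding then preserves the zeros of $D_m$ and leaves errors of at most $2t_0$. Hence $\|(\hat D_m-D_m)\theta\|\le2t_0\sqrt d\,\|\theta\|_1\le\tau\|\theta\|$, which is (i).

Next take $1/4$-nets of the unit spheres on all supports of size $\min(q,p)$. A union bound over at most $2M(9p)^{2q}$ events shows that, with probability at least $1-1/(4p)$, both (ii) and all the events
$$
\mathcal E_m=\{|x^T\Xi_m|\le1\text{ for every }q\text{-sparse unit }x\}
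$$
hold. Define $\Xi_m'=\Xi_m1_{\mathcal E_m}$. For a $q$-sparse unit $x$, the bound $P(|x^T\Xi_m'|>t)\le2e^{-cnt^2}$ now holds for all $t>0$. So $x^T\Xi_m'$ has absolute mean and sub-Gaussian norm at most $C/\sqrt n$. It follows that $\langle U,\Xi'\rangle$ has mean at most $C\|U\|\sqrt{M/n}$. By independence across tasks, its centered version has sub-Gaussian norm at most $C\|U\|/\sqrt n$. This gives (9). ∎

The next lemma adapts the block decomposition of Candès et al. (2006) to a non-symmetric form.

**Lemma S.2** (stability). *Let $\mathcal X$ be a linear space of matrices that is closed under setting rows to zero. Let $b$ be a bilinear form on $\mathcal X$ such that, for all $s$-sparse $X,X'$,*
$$
b(X,X)\ge\alpha'\|X\|^2,\qquad|b(X,X')|\le K'\|X\|\|X'\|.
$$
*Write $|\Delta|_b=\max\{b(X,\Delta):X\in\mathcal X\text{ is }s\text{-sparse},\ \|X\|\le1\}$. If $s\ge8k(1+K'/\alpha')^2$, then for every $\Delta\in\mathcal X$ and every set $R$ of at most $2k$ rows,*
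$$
\|\Delta\|\le C(\alpha',K')\big(|\Delta|_b+s^{-1/2}\|\Delta_{R^c}\|_{2,1}\big).
$$

*Proof.* Split $\Delta=\Delta_0+\Delta_1+\cdots$ into blocks of $s$ rows, in decreasing order of row norm. Then $\omega:=\sum_{i\ge1}\|\Delta_i\|\le s^{-1/2}\|\Delta\|_{2,1}$, and
$$
\alpha'\|\Delta_0\|^2\le b(\Delta_0,\Delta_0)\le\|\Delta_0\|(|\Delta|_b+K'\omega).
$$
Therefore $\|\Delta\|\le|\Delta|_b/\alpha'+(1+K'/\alpha')s^{-1/2}\|\Delta\|_{2,1}$. Substitute $\|\Delta\|_{2,1}\le\sqrt{2k}\|\Delta\|+\|\Delta_{R^c}\|_{2,1}$ and move the term in $\|\Delta\|$ to the left side. ∎

Finally, let $Y$ be $k$-sparse and let $T$ index the $k$ largest rows of a matrix $Y'$. Since $Y_T'$ is a best $k$-sparse approximation to $Y'$,
$$
\|Y_{T^c}\|\le\|Y_T'-Y\|\le2\|Y'-Y\|. \tag{10}
$$

### S.3. Proof of Theorem 3.1

Work on the event of Lemma S.1. The sample size condition makes $\tau$ as small a constant as we need.

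*Step 1: the bilinear form.* For $X=[V,Y]$ and $X'=[V',Y']$ in $\mathbb R^{p\times2M}$, put
$$
Z(X)=V+\hat D[Y],\qquad b(X,X')=\langle Z(X),\ \tilde AV'+\tilde D[Y']\rangle .
$$
By (C1), $\bar A$ and the $D_m$ have operator norms at most $C$. If $X$ is $s$-sparse, then (C2) and (i) show that $Z(X)$ is $q$-sparse with norm at most $C\|X\|$. Applying (i) and (ii) column by column shows that, on $s$-sparse matrices, $b$ differs from its population version by at most $C\tau\|X\|\|X'\|$. Summing the marginal lower-RE condition over $m$, we see that Lemma S.2 applies with $\alpha'=\alpha/2$ and $K'=C$, provided $C_0$ is large.

*Step 2: the noise.* We claim that, outside a further event of probability $1/(2p)$,
$$
\max_{\Pi\in\mathcal P}N_1\big(\Xi(I-\Pi)\big)\le C\lambda. \tag{11}
$$
Each $\Pi\in\mathcal P$ is a convex combination of orthogonal projectors of rank at most $k$. It therefore suffices to bound $\langle Z(X),\Xi'\rangle$ and $\langle Z(X)O_1O_2^T,\Xi'\rangle$. Here $X$ is $s$-sparse with $\|X\|\le1$, and $O_1,O_2\in\mathbb R^{M\times k}$ have operator norm at most one.

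Condition on a first half for which (i) holds, and fix the support of $X$. The second expression is trilinear on three unit balls, so its maximum is at most twice its maximum over $1/6$-nets. Over all supports, the nets give at most $p^s13^{2sM+2kM}$ triples. Each matrix $Z(X)O_1O_2^T$ is $q$-sparse with norm at most $C$. Apply (9) with $t=Cs(M+\log p)$ and take a union bound. The first expression is handled in the same way, and (11) follows.

*Step 3: the error from the current iterate.* Let $G$ be $k$-sparse, and write $B=G-H=(\beta_1,\dots,\beta_M)$. For $\Pi\in\mathcal P$, the upper-RE condition and $(\Pi^2)_{mm}\le\Pi_{mm}\le h$ give
$$
\|D[B]\Pi\|^2=\sum_l\Big\|\sum_mD_m\beta_m\Pi_{ml}\Big\|^2\le\varphi^2\sum_m(\Pi^2)_{mm}\|\beta_m\|^2\le\varphi^2h\|B\|^2 .
$$
For $s$-sparse $X$ the matrix $Z(X)\Pi$ is $q$-sparse, so (ii) gives $|\langle Z(X)\Pi,\tilde D[B]-D[B]\rangle|\le C\tau\|X\|\|B\|$. Together with (11), this yields, for every $\Pi\in\mathcal P$,
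$$
N_1\big(\Xi(I-\Pi)-\tilde D[B]\Pi\big)\le\mu:=C\lambda+C(\varphi\sqrt h+\tau)\|B\|. \tag{12}
$$

*Step 4: contraction.* By (8), the argument of $N_1$ in (4) equals
$$
F=-\tilde AH(I-\Pi)+\tilde D[B+E]+\big\{\Xi(I-\Pi)-\tilde D[B]\Pi\big\}.
$$
Put $\Delta=[-H(I-\Pi),\ B+E]$. By (12), $N_1(F)$ and $|\Delta|_b$ differ by at most $\mu$.

Let $\kappa=\min_{\Pi\in\mathcal P}\|H-H\Pi\|$. Choose a minimizing $\Pi$ and $E=-B$. Then $\Delta$ is $k$-sparse with norm $\kappa$, so the optimal value $J$ of (4) satisfies
$$
J\le C\kappa+\mu+\sqrt{2k/s}\,\|B\| .
$$
Now let $(\Pi,E)$ solve (4), and let $R$ be the union of $S$ and the support of $G$. Then $\Delta_{R^c}=[0,E_{R^c}]$, and Lemma S.2 gives
$$
\|G+E-H\|\le\|\Delta\|\le C(J+\mu).
$$
By (10), the next iterate $G^+$ satisfies
$$
\|G^+-H\|\le C(\lambda+\kappa)+C\big(\varphi\sqrt h+\tau+C_0^{-1/2}\big)\|G-H\| .
$$
Choose $C_0$ large, $c$ small, and then the constant in the sample size condition large, so that the factor multiplying $\|G-H\|$ is at most $1/2$. The initial error is at most $K\sqrt M$. Hence
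$$
\|\hat H-H\|\le C(\lambda+\kappa)+K\sqrt M/n\le C(\lambda+\kappa).
$$
If all leverages are at most $h$, the projector onto the row space of $H$ lies in $\mathcal P$, so $\kappa=0$. ∎

### S.4. Proof of Theorem 3.2

Work on the event of Lemma S.1. The sample size condition now makes $\tau\sqrt M$ small.

*Step 1: the bilinear form and the noise.* On $\mathcal X=\{[v,\Theta]:\Theta\mathbf 1=0\}$ put
$$
Z(X)=v+\hat D[\Theta]\mathbf 1,\qquad b(X,X')=\langle Z(X),\ \tilde Av'+\tilde D[\Theta']\mathbf 1\rangle .
$$
We use (i), (ii), the upper-RE condition and $\sum_m\|\theta_m\|\le\sqrt M\|\Theta\|$. For $s$-sparse arguments, these show that $Z(X)$ is $q$-sparse with norm at most $C\|X\|$, and that $b$ differs from its population version by at most $C\tau\sqrt M\|X\|\|X'\|$. By the joint lower-RE condition, Lemma S.2 applies with $\alpha'=\alpha/2$ and $K'=C$.

Apply the net argument for (11) to the bilinear expression $\langle Z(X)a^T,\Xi'\rangle$. Outside a further event of probability $1/(2p)$, it gives $N_2(\Xi a)\le C\lambda\|a\|$ for all $a\in\mathbb R^M$.

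*Step 2: the objective bounds the error.* Let $\Theta(a)=H\operatorname{diag}(a)(I-\mathbf 1\mathbf 1^T/M)$. For $(\Theta,a)$ feasible in (5), put $\Delta=[-Ha,\ \Theta-\Theta(a)]\in\mathcal X$. By (8) and $\sum_m\tilde D_m=0$,
$$
\tilde D[\Theta]\mathbf 1-\hat\Gamma a=-\tilde AHa+\tilde D[\Theta-\Theta(a)]\mathbf 1+\Xi a .
$$
So the first term of (5) and $|\Delta|_b$ differ by at most $C\lambda\|a\|$. Since $a_l=1$, we have $\theta_l-\eta_l=(\Theta-\Theta(a))e_l-Ha/M$, which has norm at most $2\|\Delta\|$. Lemma S.2 with $R=S\cup T$ now shows that in every round
$$
\|\check\eta_l-\eta_l\|\le CJ_l. \tag{13}
$$

*Step 3: bounding the objective.* Write $r_l=r_l(\lambda)$ and $Q=(I+H^TH/\lambda^2)^{-1}$. The minimizer in (6) is $a=Qe_l/Q_{ll}$, and $r_l^2=\lambda^2/Q_{ll}$. Since $Q$ is positive definite,
$$
|a_m|\le\sqrt{Q_{mm}/Q_{ll}}=r_l/r_m .
$$
Define the weighted missed signal by $\beta(T)^2=\sum_m\|(\eta_m)_{T^c}\|^2/r_m^2$. Then $\|\Theta(a)_{T^c}\|_{2,1}\le\sqrt k\,r_l\beta(T)$. Evaluating (5) at $(\Theta(a),a)$, where $\Delta=[-Ha,0]$, gives
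$$
J_l\le r_l\big\{C+\sqrt{k/s}\,\beta(T)\big\}. \tag{14}
$$

*Step 4: contraction.* By (13), the matrices with columns $\check\eta_l/J_l$ and $\eta_l/J_l$ are within $C\sqrt M$ of each other. By (10), the next support $T^+$ therefore satisfies $\sum_l\|(\eta_l)_{(T^+)^c}\|^2/J_l^2\le CM$. Combining this with (14),
$$
\beta(T^+)\le C\sqrt M+C\sqrt{kM/s}\,\beta(T)\le C\sqrt M+\beta(T)/2
$$
for large $C_0$. Since $r_m\ge\lambda$, we have $\beta(\emptyset)\le K\sqrt{Mn}$. After $\lceil\log_2n\rceil$ updates, $\beta(T)\le C\sqrt M$. In the last round, (13) and (14) give $\|\check\eta_l-\eta_l\|\le Cr_l$. ∎

### S.5. Proof of Theorem 3.3

We use Theorem 2.5 of Tsybakov (2009). Suppose the laws $P_0,\dots,P_L$, with $L\ge2$, have parameters at pairwise distance at least $2\delta$ and satisfy $\mathrm{KL}(P_i\|P_0)\le(\log L)/10$. Then every estimator errs by at least $\delta$ at one of them, with probability at least an absolute constant.

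We also use two forms of the Varshamov–Gilbert bound.

- For $N\ge8$, the cube $\{0,1\}^N$ contains zero and at least $2^{N/8}$ further points at pairwise Hamming distance at least $N/8$.
- For $p\ge4k$, any $p-k$ coordinates support a set $\mathcal W$ of at least two $k$-sparse unit vectors at pairwise distance at least $c$, with $\log|\mathcal W|\ge ck\log(p/k)$.

*Part (a).* With the $x_{mi}$ observed, the divergence between two coefficient matrices is at most $Cn\|H-H'\|^2$. Let $\zeta\le1/5$ be a small constant.

First take zero and the matrices $\zeta\lambda_0w\mathbf 1^T/\sqrt M$ for $w\in\mathcal W$. Their leverages are at most $1/M$, and they give the lower bound $c\lambda_0^2$.

Next let the columns of $H_0$ cycle through $e_1,\dots,e_k$, and take $H=H_0+\zeta B/\sqrt n$. Here $B$ runs over the binary packing on the first $k$ rows, with $N=kM$. The $k$th singular value of $H_0$ is at least $\sqrt{M/(2k)}$. Since $n\ge k^2$, that of $H$ is at least $\sqrt{M/(4k)}$. Also $\|\eta_m\|\le2$, so $h_m\le16k/M\le h$. This family gives the lower bound $ckM/n$. The larger of the two bounds proves (a).

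*Part (b).* Let $H_{-l}$ be $H$ without column $l$, and put $B=I+H_{-l}H_{-l}^T/\lambda_0^2$. The ridge regression formula gives
$$
r_l(\lambda_0)^2=\lambda_0^2+t^2,\qquad t^2=\eta_l^TB^{-1}\eta_l\le K^2 .
$$
Let $\zeta$ be a small constant multiple of $\xi$. If $t\le\lambda_0$, keep all covariances fixed and use $\eta_l'=\eta_l+\zeta\lambda_0w$ for $w\in\mathcal W$. The divergence bound from (a) then gives the claim.

Suppose $t>\lambda_0$, and put $v=B^{-1}\eta_l/t^2$. This vector is supported on $S$. It satisfies $v^T\eta_l=1$ and $v^TBv=t^{-2}$, so
$$
\|v\|\le1/t,\qquad \sum_{m\ne l}(v^T\eta_m)^2\le\lambda_0^2/t^2. \tag{15}
$$
Take $\mathcal W$ supported outside $S$. For $w\in\mathcal W$, let $\delta$ equal $\zeta tw$ outside $S$, and choose its entries on $S$ so that $g=A_l\delta$ vanishes on $S$. Then $\|\delta\|+\|g\|\le C\zeta t$. Put $\eta_l'=\eta_l+\delta$ and $\omega=v^T\eta_l'\in[1/2,3/2]$, and define
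$$
\Psi=\frac{gv^T+vg^T}{\omega}-\frac{(g^T\delta)\,vv^T}{\omega^2}.
$$
Since $g^T\eta_m=0$ for every $m$, direct calculation gives
$$
\Psi\eta_l'=A_l\delta,\qquad\|\Psi\|_{op}\le C\zeta,\qquad\|\Psi\eta_m\|\le C\zeta t\,|v^T\eta_m|\quad(m\ne l).
$$
Set $\Sigma_u'=\Sigma_u+\Psi$ and $A_m'=A_m-\Psi$. Choose $\sigma_m'^2$ to preserve $\mathrm{Var}(y_{mi})$, which changes it by at most $C\zeta$. The resulting model lies in $\mathcal N$.

The only observable moments that change are the $\gamma_m$ with $m\ne l$, each by $-\Psi\eta_m$. All covariance matrices of $(z_{mi},y_{mi})$ have eigenvalues in $[c,C]$. By (15), the divergence from the original model is therefore at most
$$
Cn\sum_{m\ne l}\|\Psi\eta_m\|^2\le C\zeta^2n\lambda_0^2\le(\log|\mathcal W|)/10 .
$$
The vectors $\eta_l'$, together with $\eta_l$, are at pairwise distance at least $c\zeta t\ge c\zeta r_l(\lambda_0)/\sqrt2$. This proves (b). ∎

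### S.6. Proof of Lemma 3.1

Condition (C2) is immediate. Corollary 3.9 of Bandeira and van Handel (2016) gives $P(\|W_m\|_{op}\ge3\sqrt d+t)\le pe^{-ct^2}$. Taking $t=\sqrt d$ and a union bound over $m$ proves (a).

For $\Theta\mathbf 1=0$, put $g(\Theta)=d^{-1/2}\sum_mW_m\theta_m$, so that $D[\Theta]\mathbf 1=\rho g(\Theta)$. This Gaussian process is independent of $\sum_mW_m$, and hence of $\bar A$. We have $E\|g(\Theta)\|^2=\|\Theta\|^2$, and for every $x$,
$$
\mathrm{Var}\{x^Tg(\Theta)\}=\frac1d\sum_m\sum_{\text{edges }\{i,j\}}(x_i\Theta_{jm}+x_j\Theta_{im})^2\le\frac2d\|x\|^2\|\Theta\|^2 .
$$
Fix a set of $s$ rows and a linear space $\mathcal U$ of such matrices $\Theta$ supported there, of dimension at most $N$, where $N\ge s$. Put $\delta=\sqrt{(N+t)/d}$. Apply the tail bounds for Gaussian quadratic and linear forms on $1/4$-nets, conditionally on $\bar A$. With probability at least $1-4e^{-t}$, they give
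$$
\big|\|g(\Theta)\|^2-\|\Theta\|^2\big|\le C(\delta+\delta^2)\|\Theta\|^2,\qquad
|\langle g(\Theta),(I+\bar A)v\rangle|\le C\delta\|I+\bar A\|_{op}\|\Theta\|\|v\| \tag{16}
$$
for all $\Theta\in\mathcal U$ and all $v$ supported on those rows. When $\delta$ is a small enough constant, (a) and (16) imply
$$
\langle v+\rho g(\Theta),\ \bar Av+\rho g(\Theta)\rangle\ge\frac{\|v\|^2}{4K}+\frac{\rho^2\|\Theta\|^2}{4}. \tag{17}
$$
Take $t=Cs\log(pM)$, which permits a union bound over supports and tasks.

For the marginal condition, use the matrices $\Theta=\theta(e_m-\mathbf 1/M)^T$, for which $N=s$. They satisfy $D[\Theta]\mathbf 1=D_m\theta$ and $\|\Theta\|^2\ge\|\theta\|^2/2$, so (17) gives $\alpha=\rho^2/8$.

For the remaining claims, use all $\Theta$ on the given rows with $\Theta\mathbf 1=0$, for which $N=sM$. Centering the columns of a general $\Theta$ leaves $D[\Theta]\mathbf 1$ unchanged and does not increase $\|\Theta\|$. The first bound in (16) thus gives $\varphi^2\le C(1+sM/d)$. If $d\ge CsM$, then $\delta$ is small and (17) gives (c). ∎
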